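\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RRR}{\overline{\mathbb{R}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}

\begin{document}

\title[Imprecise Sklar's theorem]{A short proof of the bivariate Sklar's theorem in the imprecise setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E05, 62H05}

\begin{abstract}
This paper gives a short, self-contained proof of the imprecise Sklar's theorem for bivariate quasi-distributions with fixed margins, the central result of M.\ Omladi\v{c} and N.\ Stopar, \textsl{A full scale Sklar's theorem in the imprecise setting}, Fuzzy Sets and Systems \textbf{393} (2020), 113--125. As in that paper, the margins need not even be right continuous. There are two ingredients: (1) an explicit infimum formula for a copula of a given distribution; and (2) a bisection argument that finds a 2-increasing function between two bounds whenever the volume inequalities of Omladi\v{c} and Stopar hold. No meshes, bilinear interpolation or analysis of jumps are needed. We also deduce the two versions of the theorem in which the margins vary. In the converse part of the $p$-box version, coherence has to be understood as a property of the two bounds; an example shows that a stronger reading is false.
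\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

By Sklar's theorem \cite{Skla} (see also the monographs \cite{DuSe,Nels}), a joint distribution function splits into its margins and a copula, which carries the dependence. When the dependence is only partly known, one has a set of copulas instead, and it is natural to describe this set by its pointwise bounds. These bounds need not be copulas, but they are quasi-copulas in the sense of \cite{AlNeSc,GeQuRoSe}. A pair of quasi-copulas $P\leqslant Q$ is a \emph{coherent imprecise copula} if
\begin{equation}\label{eq:coherent}
  P=\inf\CC(P,Q)\quad\mbox{and}\quad Q=\sup\CC(P,Q),
\end{equation}
where $\CC(P,Q)$ is the set of copulas $C$ with $P\leqslant C\leqslant Q$. Inequalities, infima and suprema of functions are always pointwise, and $\inf\emptyset=+\infty$.

Montes et al.\ \cite{MoMiPeVi} proved one direction of an imprecise Sklar's theorem for the bivariate $p$-boxes of \cite{PeViMoMi}. Omladi\v{c} and Stopar \cite{OmSt2} obtained both directions by working with quasi-distributions $A\leqslant B$ that have the same margins. Their central result \cite[Theorem 12]{OmSt2} says that three properties of such a pair are equivalent: it satisfies two explicit families of inequalities; it consists of the infimum and the supremum of the distributions it encloses; it arises by inserting the margins into a coherent imprecise copula. Their theorems for varying margins \cite[Theorems 14 and 16]{OmSt2} are derived from this one. (Numbers of results in \cite{KKMOSS,OmSt1,OmSt2} refer to the arXiv versions.)

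The hard step is to produce a distribution between $A$ and $B$. In \cite{OmSt2} the lower bound is raised point by point on a finite mesh, and the outcome is shown to be 2-increasing by adapting results 13--16 of \cite{OmSt1}. It is then interpolated, the mesh is refined so as to catch the jumps of the margins, and a convergent subsequence is extracted. This approach, now called the ALGEN method, was carried to higher dimensions in \cite{OmSt3} and to more general bounds by Klement et al.\ \cite{KKMOSS}, who work on a dense countable mesh and then extend to the whole domain. See \cite{KoPeSt} for recent work on coherence. The earlier proofs known to us all pass through a mesh in one of these ways.

Our aim is to replace this construction by a direct argument. We shrink the interval between $A$ and $B$ from both sides, on the whole domain, for as long as the relevant inequalities survive. Cutting a minimal interval in two shows that it consists of a single function, and for a single function the inequalities say precisely that it is 2-increasing. So there is nothing left to verify and nothing to extend. The cancellation used in this step comes from \cite[Proposition 14]{OmSt1} (cf.\ \cite[Proposition 2.11]{KKMOSS}) and is the basic step of Fourier--Motzkin elimination. Passing to a minimal object is familiar from proofs of the Hahn--Banach theorem by minimal sublinear functionals (see \cite{Simo}). Our contribution is to observe that these two ideas suffice. The price is one use of Zorn's lemma, which the mesh constructions avoid.

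We also need Sklar's theorem without right continuity, and we prove it from a single formula. The formula is a one-sided form of McShane's extension \cite{McSh} and is known in copula theory as Tankov's improved upper Fr\'echet bound \cite{Tank}. Conditions under which that bound is a copula are given in \cite{Tank,BeJiVa,BeLiMaZh}, and largest extensions of finite subcopulas go back to Carley \cite{Carl}, so we claim no novelty for the fact that the formula works. Our verification is an instance of Topkis's argument that partial minimization preserves submodularity \cite{Topk}. None of the results cited above is assumed in our proofs.

Section \ref{sec:quasi} contains the definitions and the precise Sklar's theorem. Section \ref{sec:tools} gives the bisection argument. In Section \ref{sec:sklar} we combine the two to prove the main result, Theorem \ref{thm:fix}, and deduce the versions with varying margins. We close with an example showing which of the two possible readings of \cite[Theorem 16(ii)]{OmSt2} is the valid one.

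\section{Quasi-distributions vs.\ quasi-copulas}\label{sec:quasi}

Write $\II=[0,1]$, $\RRR=[-\infty,\infty]$ and $s^+=\max\{s,0\}$; ``increasing'' is meant in the weak sense. A \emph{rectangle} $R=[x_1,x_2]\times[y_1,y_2]$, where $x_1<x_2$ and $y_1<y_2$, has \emph{main corners} $(x_1,y_1),(x_2,y_2)$ and \emph{opposite corners} $(x_1,y_2),(x_2,y_1)$. Its volume with respect to a real function $F$ is
\[
  V_F(R)=F(x_1,y_1)+F(x_2,y_2)-F(x_1,y_2)-F(x_2,y_1),
\]
and $F$ is \emph{2-increasing} if all these volumes are nonnegative.

Suppose that $C:\II^2\to\II$ satisfies $C(u,0)=C(0,u)=0$ and $C(u,1)=C(1,u)=u$ for all $u$. It is a \emph{copula} if it is 2-increasing, and a \emph{quasi-copula} if it is increasing and 1-Lipschitz in each variable. Copulas are quasi-copulas. Monotonicity and the Lipschitz condition pass to real-valued infima and suprema, so both bounds of a nonempty set of copulas are quasi-copulas.

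Suppose next that $F:\RRR^2\to\II$ satisfies $F(x,-\infty)=F(-\infty,y)=0$ for all $x,y$, and $F(\infty,\infty)=1$. Its \emph{margins} are $F_X(x)=F(x,\infty)$ and $F_Y(y)=F(\infty,y)$. Following \cite{OmSt2}, we call $F$ a \emph{distribution} if it is 2-increasing, and a \emph{quasi-distribution} if $V_F(R)\geqslant0$ for the rectangles $R$ that meet the boundary of $\RRR^2$. Written out for the four sides of the boundary, the latter condition reads
\begin{equation}\label{eq:increments}
\begin{aligned}
  0&\leqslant F(x',y)-F(x,y)\leqslant F_X(x')-F_X(x) &&\mbox{for } x\leqslant x',\\
  0&\leqslant F(x,y')-F(x,y)\leqslant F_Y(y')-F_Y(y) &&\mbox{for } y\leqslant y'.
\end{aligned}
\end{equation}
In particular, the margins are \emph{univariate distributions}, that is, increasing functions $\RRR\to\II$ with value $0$ at $-\infty$ and $1$ at $\infty$. No continuity is assumed anywhere. Given univariate distributions $F_X,F_Y$ and a (quasi-)copula $C$, the function
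\[
  C(F_X,F_Y):(x,y)\mapsto C(F_X(x),F_Y(y))
\]
is a (quasi-)distribution with these margins, directly from the definitions and \eqref{eq:increments}. Here is the converse, which is \cite[Theorem 4]{OmSt2} in explicit form.

\begin{theorem}[Sklar's theorem]\label{thm:sklar}
Let $F$ be a quasi-distribution. For $u,v\in\II$ put $C(u,v)=\inf_{x,y\in\RRR}\Phi(u,v;x,y)$, where
\[
  \Phi(u,v;x,y)=F(x,y)+(u-F_X(x))^++(v-F_Y(y))^+.
\]
Then $C$ is a quasi-copula and $F=C(F_X,F_Y)$. If $F$ is a distribution, then $C$ is a copula.
\end{theorem}

\begin{proof}
Changing one coordinate at a time, we get from \eqref{eq:increments} that
\[
  F(x',y')\leqslant\Phi(F_X(x'),F_Y(y');x,y)\qquad\mbox{for all } x,y,x',y'\in\RRR,
\]
with equality when $(x,y)=(x',y')$. Hence $F=C(F_X,F_Y)$. The case $x'=y'=\infty$ gives $F(x,y)\geqslant F_X(x)+F_Y(y)-1$, so $\Phi\geqslant(u+v-1)^+$. Also, $\Phi$ equals $u$ at $(x,y)=(-\infty,\infty)$ and $v$ at $(x,y)=(\infty,-\infty)$. Thus
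\[
  (u+v-1)^+\leqslant C(u,v)\leqslant\min\{u,v\},
\]
which gives the boundary values. Since $\Phi$ is increasing and 1-Lipschitz in $u$ and in $v$, the function $C$ is a quasi-copula.

Now let $F$ be a distribution, $u_1\leqslant u_2$ and $v_1\leqslant v_2$. Take any two points $(x_1,y_1)$, $(x_2,y_2)$ of $\RRR^2$, and sort their coordinates as $x_-\leqslant x_+$ and $y_-\leqslant y_+$. We claim that
\begin{equation}\label{eq:sort}
  \Phi(u_1,v_2;x_-,y_+)+\Phi(u_2,v_1;x_+,y_-)
  \leqslant\Phi(u_1,v_1;x_1,y_1)+\Phi(u_2,v_2;x_2,y_2).
\end{equation}
The two given points are either $(x_-,y_+)$ and $(x_+,y_-)$ in some order, or the main corners of a rectangle with these opposite corners. So the inequality holds for the terms containing $F$. The terms containing $F_X$ are the same on both sides if $x_1\leqslant x_2$. Otherwise, with $s=F_X(x_-)\leqslant t=F_X(x_+)$, we need
\[
  (u_1-s)^++(u_2-t)^+\leqslant(u_1-t)^++(u_2-s)^+,
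\]
and this holds because $(u-s)^+-(u-t)^+$ is increasing in $u$. The same argument applies to the terms containing $F_Y$, which proves \eqref{eq:sort}. The left-hand side of \eqref{eq:sort} is at least $C(u_1,v_2)+C(u_2,v_1)$, and the infimum of the right-hand side over the two points is $C(u_1,v_1)+C(u_2,v_2)$. So $C$ is 2-increasing.
\end{proof}

\section{The main tool}\label{sec:tools}

We use the notation of \cite{OmSt1,OmSt2}. Let $\mathfrak{R}$ be the set of formal disjoint unions of finitely many rectangles in $\RRR^2$. In other words, its elements are finite lists of rectangles, with overlaps and repetitions allowed. The \emph{multiplicity} $m_R(\xx)$ is the number of rectangles in the list $R$ having $\xx$ as a main corner, minus the number having $\xx$ as an opposite corner. The total volume of the list is then the finite sum
\[
  V_F(R)=\sum_{\yy}F(\yy)m_R(\yy).
\]
For arbitrary real functions $A\leqslant B$ on $\RRR^2$ put
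\begin{gather*}
  L^{(A,B)}(R)=\sum_{m_R(\yy)>0}B(\yy)m_R(\yy)+\sum_{m_R(\yy)<0}A(\yy)m_R(\yy),\\
  P_M^{(A,B)}(\xx)=\inf_{\substack{R\in\mathfrak{R}\\ m_R(\xx)>0}}\frac{L^{(A,B)}(R)}{m_R(\xx)},\qquad
  P_O^{(A,B)}(\xx)=\inf_{\substack{R\in\mathfrak{R}\\ m_R(\xx)<0}}\frac{L^{(A,B)}(R)}{|m_R(\xx)|}.
\end{gather*}
The \emph{interval} $[A,B]$ is the set of all functions $F$ with $A\leqslant F\leqslant B$, and $\DD(A,B)$ is the set of its 2-increasing members. The values of a member of $[A,B]$ at different points can be chosen independently, so (cf.\ \cite[Equation (2.1)]{KKMOSS})
\begin{equation}\label{eq:max}
  L^{(A,B)}(R)=\max_{F\in[A,B]}V_F(R).
\end{equation}

\begin{theorem}\label{thm:sandwich}
For real functions $A\leqslant B$ on $\RRR^2$, the set $\DD(A,B)$ is nonempty if and only if $L^{(A,B)}\geqslant0$ on $\mathfrak{R}$.
\end{theorem}

\begin{proof}
Necessity is clear from \eqref{eq:max}. For sufficiency, call an interval \emph{admissible} if its function $L$ is nonnegative. A chain of admissible subintervals $[A_i,B_i]$ of $[A,B]$ has $A_i\leqslant B_j$ for all $i,j$, and its intersection is the interval $[\sup A_i,\inf B_i]$. This interval is admissible, since the endpoints converge pointwise along the chain and each $L(R)$ is a fixed linear combination of finitely many of their values. By Zorn's lemma we may therefore assume that $[A,B]$ is a minimal admissible interval. It suffices to show that $A=B$, for then $V_A=L^{(A,B)}\geqslant0$.

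Suppose that $A(\xx)<t<B(\xx)$ for some $\xx$ and $t$. By minimality, neither of the intervals
\[
  J_1=\{F\in[A,B]\mid F(\xx)\leqslant t\},\qquad J_2=\{F\in[A,B]\mid F(\xx)\geqslant t\}
\]
is admissible. So for $k=1,2$ there is $R_k\in\mathfrak{R}$ with $V_F(R_k)<0$ for all $F\in J_k$. The integer $p=m_{R_1}(\xx)$ is positive. Indeed, otherwise lowering $F(\xx)$ would not decrease $V_F(R_1)$, and the nonnegative maximum of $V_F(R_1)$ over $[A,B]$ would be attained in $J_1$. In the same way $q=-m_{R_2}(\xx)$ is positive.

Let $R$ consist of $q$ copies of $R_1$ and $p$ copies of $R_2$, and choose $F\in[A,B]$ with $V_F(R)\geqslant0$. Since $m_R(\xx)=0$, we can reset $F(\xx)$ to $t$ without changing $V_F(R)$. Then $F\in J_1\cap J_2$, so
\[
  V_F(R)=q\,V_F(R_1)+p\,V_F(R_2)<0,
\]
a contradiction.
\end{proof}

Since the bounds in this theorem are arbitrary functions, we may apply it again after prescribing the value at one point.

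\begin{corollary}\label{cor:bounds}
If $A\leqslant B$ are real functions on $\RRR^2$ with $L^{(A,B)}\geqslant0$, then
\[
  \inf\DD(A,B)=\max\{A,\,B-P_M^{(A,B)}\},\qquad
  \sup\DD(A,B)=\min\{B,\,A+P_O^{(A,B)}\}.
\]
\end{corollary}

\begin{proof}
Fix $\xx$ and $t$ with $A(\xx)\leqslant t\leqslant B(\xx)$. Replacing both $A(\xx)$ and $B(\xx)$ by $t$ lowers $L^{(A,B)}(R)$ by $(B(\xx)-t)\,m_R(\xx)$ if $m_R(\xx)\geqslant0$, and by $(t-A(\xx))\,|m_R(\xx)|$ if $m_R(\xx)<0$. So $L$ stays nonnegative exactly when
\[
  B(\xx)-P_M^{(A,B)}(\xx)\leqslant t\leqslant A(\xx)+P_O^{(A,B)}(\xx).
\]
By Theorem \ref{thm:sandwich}, the numbers $t\in[A(\xx),B(\xx)]$ with this property form the set $\{F(\xx)\mid F\in\DD(A,B)\}$. By the same theorem this set is nonempty, and the two formulas give its endpoints.
\end{proof}

\textbf{Remark.} These two results contain \cite[Theorems 10 and 11]{OmSt2}. In view of \eqref{eq:max}, Theorem \ref{thm:sandwich} is a statement of minimax type. Its proof uses only that the functions $m_R$ are integer-valued, finitely supported and closed under addition. It therefore applies unchanged to the $k$-boxes in $\II^n$ of \cite{KKMOSS}, and shows that the hypothesis on discontinuities (Condition S) can be dropped from \cite[Theorem 3.1]{KKMOSS}.

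\section{The imprecise Sklar's theorems}\label{sec:sklar}

A \emph{restricted $p$-box} is a pair of quasi-distributions $A\leqslant B$ with the same margins $F_X,F_Y$. Such functions agree on the boundary of $\RRR^2$. Hence $\DD(A,B)$ is exactly the set of distributions between $A$ and $B$, and all of these have margins $F_X,F_Y$. The $p$-box is called \emph{coherent} if it satisfies Condition (2) of the next theorem, which is \cite[Theorem 12]{OmSt2}.

\begin{theorem}[Imprecise Sklar's theorem, fixed margins]\label{thm:fix}
Let $A\leqslant B$ be quasi-distributions, both with margins $F_X,F_Y$. The following are equivalent.
\begin{enumerate}[(1)]
  \item $B-A\leqslant P_O^{(A,B)}$ and $B-A\leqslant P_M^{(A,B)}$.
  \item $A=\inf\DD(A,B)$ and $B=\sup\DD(A,B)$.
  \item $A=P(F_X,F_Y)$ and $B=Q(F_X,F_Y)$ for some coherent imprecise copula $(P,Q)$.
\end{enumerate}
Furthermore, for every coherent imprecise copula $(P,Q)$ and all univariate distributions $F_X,F_Y$, the functions $A=P(F_X,F_Y)$ and $B=Q(F_X,F_Y)$ are quasi-distributions with these margins that satisfy Conditions (1)--(3).
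\end{theorem}

\begin{proof}
(1)$\Leftrightarrow$(2). Condition (1) makes $P_M^{(A,B)}$ and $P_O^{(A,B)}$ nonnegative. So $L^{(A,B)}(R)\geqslant0$ whenever some multiplicity $m_R(\xx)$ is nonzero, and otherwise $L^{(A,B)}(R)=0$. Condition (2) makes $\DD(A,B)$ nonempty, so it also gives $L^{(A,B)}\geqslant0$. Thus Corollary \ref{cor:bounds} applies under either condition, and its two formulas turn each condition into the other.

(2)$\Rightarrow$(3). Let $\CC$ be the set of copulas $C$ with $A\leqslant C(F_X,F_Y)\leqslant B$. By Theorem \ref{thm:sklar},
\begin{equation}\label{eq:onto}
  \DD(A,B)=\{C(F_X,F_Y)\mid C\in\CC\}.
\end{equation}
By Condition (2), the set $\CC$ is nonempty and the quasi-copulas $P=\inf\CC$ and $Q=\sup\CC$ satisfy $P(F_X,F_Y)=A$ and $Q(F_X,F_Y)=B$. These equalities give $\CC(P,Q)\subseteq\CC$, and the reverse inclusion is trivial. So $\CC=\CC(P,Q)$, and $(P,Q)$ is coherent.

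(3)$\Rightarrow$(2). The distributions $C(F_X,F_Y)$ with $C\in\CC(P,Q)$ belong to $\DD(A,B)$. By Equation \eqref{eq:coherent}, their infimum is already $A$ and their supremum is already $B$.

In the last assertion, $A\leqslant B$ are quasi-distributions with margins $F_X,F_Y$ by the observation preceding Theorem \ref{thm:sklar}, and they satisfy Condition (3) by definition.
\end{proof}

The versions with varying margins, \cite[Theorems 14 and 16]{OmSt2}, follow by treating one pair of margins at a time. For a pair $\mu=(F_X,F_Y)$ we abbreviate $C(F_X,F_Y)$ to $C(\mu)$. Given a set $\FF$ of distributions, let $\FF_{X,Y}$ be the set of pairs of margins of its members, and let $\FF^\mu$ be the set of its members with margins $\mu$.

\begin{theorem}[Imprecise Sklar's theorem, varying margins]\label{thm:general}~
\begin{enumerate}[(i)]
\item For every nonempty set $\FF$ of distributions there are coherent imprecise copulas $(P_\mu,Q_\mu)$, $\mu\in\FF_{X,Y}$, such that $\inf\FF^\mu=P_\mu(\mu)$ and $\sup\FF^\mu=Q_\mu(\mu)$.
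\item Let $\mathcal{M}$ be a nonempty set of pairs of univariate distributions, and let $(P_\mu,Q_\mu)$, $\mu\in\mathcal{M}$, be coherent imprecise copulas. Then
\begin{equation}\label{eq:family}
  \FF=\{C(\mu)\mid\mu\in\mathcal{M},\ C\in\CC(P_\mu,Q_\mu)\}
\end{equation}
is a nonempty set of distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The functions $A=\inf\FF^\mu$ and $B=\sup\FF^\mu$ inherit the boundary values and Inequalities \eqref{eq:increments} from the members of $\FF^\mu$, so they are quasi-distributions with margins $\mu$. As $\FF^\mu\subseteq\DD(A,B)$, they satisfy Condition (2) of Theorem \ref{thm:fix}, and hence Condition (3).

(ii) Each $C(\mu)$ is a distribution, and each $\CC(P_\mu,Q_\mu)$ is nonempty by Equation \eqref{eq:coherent}.
\end{proof}

\begin{theorem}[Imprecise Sklar's theorem for $p$-boxes]\label{thm:pbox}~
\begin{enumerate}[(i)]
\item Let $\FF$ be a nonempty set of distributions. Suppose that for each $\mu\in\FF_{X,Y}$ we have $\FF^\mu=\DD(A_\mu,B_\mu)$ for a coherent restricted $p$-box $(A_\mu,B_\mu)$. Then $\FF$ has the form \eqref{eq:family} with $\mathcal{M}=\FF_{X,Y}$ and coherent imprecise copulas $(P_\mu,Q_\mu)$.
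\item Let $\mathcal{M}$ and $\FF$ be as in Theorem \ref{thm:general}(ii); in particular, $\mathcal{M}$ may be any nonempty subset of a product of two univariate $p$-boxes. Then $(\inf\FF^\mu,\sup\FF^\mu)$ is a coherent restricted $p$-box for each $\mu\in\mathcal{M}$. If both margins in $\mu$ have range $\II$, then $\FF^\mu$ consists of all distributions between these two bounds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For each $\mu$ use Equation \eqref{eq:onto} and the equality $\CC=\CC(P,Q)$ proved after it.

(ii) Since $C(\mu)$ has margins $\mu$, we have $\FF^\mu=\{C(\mu)\mid C\in\CC(P_\mu,Q_\mu)\}$. The bounds of this set are $P_\mu(\mu)$ and $Q_\mu(\mu)$, and they form a coherent restricted $p$-box by Theorem \ref{thm:fix}. By Theorem \ref{thm:sklar}, any distribution between them equals $C(\mu)$ for a copula $C$. If both margins have range $\II$, this forces $P_\mu\leqslant C\leqslant Q_\mu$.
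\end{proof}

Coherence is defined in \cite{OmSt2} as a property of a pair of bounds, and part (ii) proves \cite[Theorem 16(ii)]{OmSt2} in that sense for all margins. The wording there calls the set $\FF^\mu$ itself a $p$-box, which could also be read as saying that it always contains every distribution between its bounds. We have proved this only for margins with range $\II$, and it is false in general.

\begin{example}
Let cell $(i,j)$ be the square $[\frac{i-1}{3},\frac{i}{3}]\times[\frac{j-1}{3},\frac{j}{3}]$. Let the copula $C_1$ spread its mass uniformly over the cells $(1,2)$, $(2,3)$, $(3,1)$, and let $C_2$ do the same over the cells $(1,1)$, $(2,3)$, $(3,2)$. Then $P=\min\{C_1,C_2\}$ and $Q=\max\{C_1,C_2\}$ form a coherent imprecise copula. Both equal $\frac13$ at $(\frac13,\frac23)$ and at $(\frac23,\frac23)$. So every $C\in\CC(P,Q)$ gives volume $0$ to $[\frac13,\frac23]\times[0,\frac23]$, and therefore
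\[
  C(\tfrac13,\tfrac13)=C(\tfrac23,\tfrac13).
\]
Choose $\mu=(F_X,F_Y)$ with ranges $\{0,\frac13,\frac23,1\}$ and $\{0,\frac13,1\}$. The product of the ranges meets the interior of $\II^2$ only in $(\frac13,\frac13)$ and $(\frac23,\frac13)$, and at both points $P=0$ and $Q=\frac13$. The product copula takes the values $\frac19$ and $\frac29$ there. Hence the distribution $F_X(x)F_Y(y)$ lies between $P(\mu)$ and $Q(\mu)$, but it is not $C(\mu)$ for any $C\in\CC(P,Q)$.
\end{example}

\begin{thebibliography}{00}

\bibitem{AlNeSc} C. Alsina, R. B. Nelsen, B. Schweizer, \textsl{On the characterization of a class of binary operations on distribution functions}, Statist.\ Probab.\ Lett.\ \textbf{17} (1993), 85--89.

\bibitem{BeJiVa} C. Bernard, X. Jiang, S. Vanduffel, \textsl{A note on `Improved Fr\'echet bounds and model-free pricing of multi-asset options' by Tankov (2011)}, J. Appl.\ Probab.\ \textbf{49} (2012), 866--875.

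\bibitem{BeLiMaZh} C. Bernard, Y. Liu, N. MacGillivray, J. Zhang, \textsl{Bounds on capital requirements for bivariate risk with given marginals and partial information on the dependence}, Dependence Modeling \textbf{1} (2013), 37--53.

\bibitem{Carl} H. Carley, \textsl{Maximum and minimum extensions of finite subcopulas}, Comm.\ Statist.\ Theory Methods \textbf{31} (2002), 2151--2166.

\bibitem{DuSe} F. Durante, C. Sempi, Principles of Copula Theory, CRC/Chapman \& Hall, Boca Raton (2015).

\bibitem{GeQuRoSe} C. Genest, J. J. Quesada-Molina, J. A. Rodr\'{\i}guez-Lallena, C. Sempi, \textsl{A characterization of quasi-copulas}, J. Multivariate Anal.\ \textbf{69} (1999), 193--205.

\bibitem{KKMOSS} E. P. Klement, D. Kokol Bukov\v{s}ek, B. Moj\v{s}kerc, M. Omladi\v{c}, S. Saminger-Platz, N. Stopar, \textsl{Coherence and avoidance of sure loss for standardized functions and semicopulas}, arXiv:2307.11059.

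\bibitem{KoPeSt} T. Ko\v{s}ir, E. Perrone, N. Stopar, \textsl{Dense alternating sign matrices and imprecise copulas}, arXiv:2607.06178.

\bibitem{McSh} E. J. McShane, \textsl{Extension of range of functions}, Bull.\ Amer.\ Math.\ Soc.\ \textbf{40} (1934), 837--842.

\bibitem{MoMiPeVi} I. Montes, E. Miranda, R. Pelessoni, P. Vicig, \textsl{Sklar's theorem in an imprecise setting}, Fuzzy Sets and Systems \textbf{278} (2015), 48--66.

\bibitem{Nels} R. B. Nelsen, An Introduction to Copulas, 2nd edition, Springer, New York (2006).

\bibitem{OmSt1} M. Omladi\v{c}, N. Stopar, \textsl{Final solution to the problem of relating a true copula to an imprecise copula}, Fuzzy Sets and Systems \textbf{393} (2020), 96--112; arXiv:1904.07712.

\bibitem{OmSt2} M. Omladi\v{c}, N. Stopar, \textsl{A full scale Sklar's theorem in the imprecise setting}, Fuzzy Sets and Systems \textbf{393} (2020), 113--125; arXiv:1912.05214.

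\bibitem{OmSt3} M. Omladi\v{c}, N. Stopar, \textsl{Multivariate imprecise Sklar type theorems}, Fuzzy Sets and Systems \textbf{428} (2022), 80--96.

\bibitem{PeViMoMi} R. Pelessoni, P. Vicig, I. Montes, E. Miranda, \textsl{Bivariate $p$-boxes}, Internat.\ J. Uncertain.\ Fuzziness Knowledge-Based Systems \textbf{24} (2016), 229--263.

\bibitem{Simo} S. Simons, From Hahn--Banach to Monotonicity, 2nd edition, Lecture Notes in Mathematics 1693, Springer (2008).

\bibitem{Skla} A. Sklar, \textsl{Fonctions de r\'epartition \`a $n$ dimensions et leurs marges}, Publ.\ Inst.\ Statist.\ Univ.\ Paris \textbf{8} (1959), 229--231.

\bibitem{Tank} P. Tankov, \textsl{Improved Fr\'echet bounds and model-free pricing of multi-asset options}, J. Appl.\ Probab.\ \textbf{48} (2011), 389--403.

\bibitem{Topk} D. M. Topkis, \textsl{Minimizing a submodular function on a lattice}, Oper.\ Res.\ \textbf{26} (1978), 305--321.

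\end{thebibliography}

\end{document}
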